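\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Cb}{\overline{\mathbb C}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\Dir}{\mathcal D}

\begin{document}

\title[Repeated poles in rational approximations]{Repeated poles in rational approximations to the resolvent of fractional powers and to other functions with branch points}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study how the error of rational approximation depends on the degree $k$ and on the number $m\le k$ of distinct poles, that is, on the numbers of linear solves and of factorizations. Let $f$ be holomorphic on a continuum with connected complement, and let it have a multivalued meromorphic continuation outside a closed polar set. We prove that the smallest error is $\exp(-(\gamma+o(1))(k+m))$ as $m\to\infty$, where $1/\gamma$ is the minimal condenser capacity of a branch cut. The case $m=k$ is the theorem of Gonchar, Rakhmanov and Stahl, which is obtained here without orthogonal polynomials. The lower bound holds for every $m$ and comes from Ahlfors' theory of covering surfaces. For the resolvent of fractional powers on an unbounded sector we also find the exact root-exponential rate, again governed by $k+m$, provided that $m/\sqrt k\to\infty$.
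\end{abstract}

\maketitle

\section{Introduction}

Let $\mathcal L$ be a linear operator on a Hilbert space and let $f$ be holomorphic on a closed set $\Sigma$ that contains its spectrum. Our model problem is the computation of
\begin{equation}\label{res}
f(\mathcal L)=(I+h\mathcal L^{\alpha})^{-1},
\end{equation}
which is needed at each step of an implicit integrator for fractional diffusion. The parameter $h$ may be complex, as happens for fully implicit Runge--Kutta methods. If $\mathcal L$ is normal and $r$ is a rational function, then $\|f(\mathcal L)-r(\mathcal L)\|$ is at most $\|f-r\|_\Sigma:=\sup_\Sigma|f-r|$, with equality when the spectrum fills $\Sigma$. Up to the factor $1+\sqrt2$, the same bound holds when $\Sigma$ is compact and convex and contains the numerical range of $\mathcal L$ \cite{CP}.

Aceto and Novati \cite{AN} construct Pad\'e-type approximations to (\ref{res}) and measure their cost by the number of inversions. They also compare the rational Krylov method built on their poles, which are all different, with the shift-and-invert method, which repeats a single pole. With a direct solver these inversions are not equally expensive. If $r$ has degree $k$ and $m$ distinct finite poles, then $r(\mathcal L)v$ requires at most $k$ linear solves but only $m$ factorizations. The aim of this work is to find out how much accuracy each of the two resources provides. We denote by $\mathcal R_{k,m}$ the set of rational functions, with complex coefficients, of degree at most $k$ and with at most $m$ distinct poles in the Riemann sphere $\Cb$, and we study
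\[
E_{k,m}:=\inf_{r\in\mathcal R_{k,m}}\|f-r\|_\Sigma .
\]

For bounded operators the answer does not depend on the special form of (\ref{res}). We only need the following assumption.

\medskip
\noindent\textbf{(H)} \emph{The set $\Sigma\subset\mathbb C$ is compact and connected, has more than one point, and has connected complement. The function $f$ is holomorphic in a neighborhood of $\Sigma$. There is a closed polar set $A\subset\Cb$ such that $f$ can be continued meromorphically along every path that avoids $A$, and this continuation is not single-valued.}
\medskip

Finite sets are polar. Hence (H) covers $\lambda^{-\alpha}$, $(1+h\lambda^\alpha)^{-1}$ and $\exp(-h\lambda^\alpha)$ for noninteger $\alpha$, the logarithm, the nonrational algebraic functions, and the multivalued solutions of linear differential equations with polynomial coefficients.

Let $1/\gamma$ be the minimal condenser capacity of a cut that makes $f$ single-valued, see (\ref{gamma}). Interpolation with preassigned poles gives errors of size about $e^{-\gamma k}$ \cite{W}, whereas the best approximations satisfy
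\begin{equation}\label{grs}
E_{k,k}^{1/k}\to e^{-2\gamma}.
\end{equation}
Relation (\ref{grs}) is due to Gonchar \cite{G} for Markov functions and to Gonchar and Rakhmanov \cite{GR}, building on the work of Stahl \cite{S1}, for functions with branch points. We refer to \cite{Pa,Pr} for the upper bound along subsequences, to \cite{BSY} for a potential-theoretic treatment of finitely many branches, and to \cite{F2} for a recent discussion of the factor $2$. The results on repeated poles known to us concern either particular functions with a fixed number of distinct poles \cite{Lu,PR,XZ} or particular cyclic choices of the poles \cite{BR}. For Markov functions, rates between $e^{-\gamma k}$ and $e^{-2\gamma k}$ are known for interpolants with partly preassigned poles \cite{CL}.

Our main result, Theorem \ref{main}, states that under (H)
\begin{equation}\label{law}
E_{k,m}^{1/(k+m)}\to e^{-\gamma}\qquad\text{as }m\to\infty,\text{ uniformly in }k\ge m.
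\end{equation}
Thus the factor $2$ in (\ref{grs}) is the value at $m=k$ of $1+m/k$, and one factorization buys as much accuracy as one solve. It follows that all but $o(k)$ poles of a best approximation are simple. It also follows that best approximations are not asymptotically the cheapest ones as soon as a factorization costs more than a solve.

The main difficulty is the lower bound, since the poles and their multiplicities are arbitrary and no positivity is available. We prove more than is needed for (\ref{law}). For a finite set $V\subset\Cb$ and $r$ of degree $k$, let
\begin{equation}\label{NV}
N_V(r):=2k-\sum_{a\in V}\bigl(k-\#r^{-1}(a)\bigr),
\end{equation}
where preimages in $\Cb$ are counted without multiplicity. Theorem \ref{abc} states that, under (H) and for fixed $V$,
\[
\|f-r\|_\Sigma\ge\exp\bigl(-\gamma N_V(r)-o(k)\bigr).
\]
The choice $V=\{\infty\}$ gives $N_V(r)=k+m$. If (\ref{grs}) is viewed as an analogue of Roth's theorem, this inequality corresponds to its refinement of $abc$ type. Two ideas in the proof come from value distribution theory. The passage to subharmonic limits is that of Eremenko and Sodin \cite{ES}. The combination of Ahlfors' theorem with Rouch\'e's theorem, which allows nonconstant targets, was used by Sauer \cite{Sa} and Yamanoi \cite{Y}. The upper bound adapts the argument of Parfenov \cite{Pa}.

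For unbounded operators the branch point at infinity touches $\Sigma$, and the convergence is no longer geometric. For the resolvent on a sector of half-angle $\theta$ we show in Theorem \ref{sector} that
\[
\ln(1/E_{k,m})\sim\sqrt{2\pi(\pi-\theta)\alpha(k+m)}\qquad\text{if }m/\sqrt k\to\infty,\quad m\le k.
\]
For $m=k$ and $\theta=0$ this is the exponent found by Stahl \cite{S2} for $x^\alpha$ on $[0,1]$; see \cite{HHT} for approximations with clustered poles on sectors.

Section \ref{sec2} fixes the notation and constructs the approximations. The lower bound and (\ref{law}) are proved in Section \ref{sec3}. Section \ref{sec4} treats the resolvent on a sector, and Section \ref{sec5} collects some consequences, including one for rational Krylov methods.

\section{The rational approximation}\label{sec2}

In this section and the next we assume (H) and set $G=\Cb\setminus\Sigma$. We may suppose that $\infty\in A$. The abbreviation q.e.\ means outside a polar set, and $C$ denotes constants that may change from line to line. Let
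\[
\Dir(\xi):=\frac1{2\pi}\int|\nabla\xi|^2,
\]
and let $H_0^1(G)$ be the closure of $C_c^\infty(G)$ in the Sobolev space $H^1(\Cb)$. Sobolev functions are always taken quasi-continuous. The condenser, or Green, capacity of a set $S\subset G$ is
\[
\cp(S):=\inf\{\Dir(\xi):\ \xi\in H_0^1(G),\ \xi\ge1\text{ q.e.\ on }S\}.
\]
We use the following standard facts, see \cite{AH,La} and \cite[Sections 3.2 and 3.4]{Ho}.

\begin{enumerate}
\item[(F1)] The capacity is countably subadditive and vanishes on polar sets. Moreover $\cp(S)$ is the infimum of the capacities of the open sets containing $S$. For compact $S$ it suffices to consider $\xi\in C_c^\infty(G)$ with $\xi\ge1$ near $S$.
\item[(F2)] A subharmonic function is quasi-continuous: its restriction to the complement of a suitable open set of arbitrarily small capacity is finite and continuous. A quasi-continuous function in $H^1(\Cb)$ that vanishes q.e.\ on $\Sigma$ belongs to $H_0^1(G)$.
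\item[(F3)] A sequence of subharmonic functions on a connected Riemann surface, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function. If $u_n\to u$ in this sense, then $\limsup u_n\le u$ everywhere, with equality q.e.
\item[(F4)] Two subharmonic functions that agree almost everywhere are equal. Relatively closed polar sets are removable for subharmonic functions that are locally bounded above.
\end{enumerate}

We call a compact set $K\subset G$ a \emph{cut} if $f$ extends from a neighborhood of $\Sigma$ to a single-valued meromorphic function on $\Cb\setminus K$, and we define
\begin{equation}\label{gamma}
\frac1\gamma:=\inf\{\cp(K):\ K\text{ is a cut}\}.
\end{equation}
Clearly $\gamma>0$. We shall see in Section \ref{sec3} that $\gamma<\infty$.

The approximations below have at most $d$ preassigned poles of high multiplicity and $j$ free poles. Following \cite{Pa}, we estimate the product of their errors.

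\begin{proposition}\label{prod}
Let $0<\gamma'<\gamma$. There exist an integer $d\ge1$ and a constant $C$ such that, for all integers $l\ge0$ and $n\ge1$,
\[
\prod_{j=0}^{n-1}E_{ld+j,\,d+j}\le C^n\exp\bigl(-\gamma'(ldn+n^2)\bigr).
\]
\end{proposition}

\begin{proof}
Take a cut $K$ with $\cp(K)<1/\gamma'$. Adding to $K$ the poles of the extension leaves it compact and does not change its capacity, so we may assume that $f$ is holomorphic outside $K$. Choose $\xi\in C_c^\infty(G)$ with $\xi\ge1$ near $K$ and $\Dir(\xi)<1/\gamma'$. Let $G'\subset G$ be the exterior of a level curve of the Green function of $G$, so close to $\Sigma$ that $G'$ contains the support of $\xi$.

We map $G'$ conformally onto the unit disk and denote by $F$ the transplant of $f$. Let $\Gamma$ be a finite system of contours that surrounds the image of $K$ once and lies in the image of $\{\xi\ge1\}$. Its Green capacity $c_\Gamma$ in the disk is less than $1/\gamma'$. The hyperbolic Chebyshev constant and the hyperbolic transfinite diameter of $\Gamma$ both equal $e^{-1/c_\Gamma}$ \cite[Chapter III]{T}. Hence there is a Blaschke product $B$, of some degree $d\ge1$, such that $|B|\le e^{-\gamma'd}$ on $\Gamma$, and
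\begin{equation}\label{fek}
\prod_{i\ne j}\left|\frac{z_i-z_j}{1-z_i\bar z_j}\right|\le Ce^{-\gamma'n^2},\qquad z_1,\dots,z_n\in\Gamma .
\end{equation}

Let $s_0\ge s_1\ge\cdots$ be the singular values of the compact bilinear form
\[
[a,b]:=\frac1{2\pi i}\int_{|z|=1}a\,b\,FB^l\,dz=\frac1{2\pi i}\int_\Gamma a\,b\,FB^l\,dz
\]
on the Hardy space $H^2$. By the Adamyan--Arov--Krein theorem \cite{AAK}, there is a quotient of an $H^\infty$ function and a Blaschke product of degree at most $j$ whose distance from $FB^l$ in $L^\infty$ of the circle is $s_j$. Dividing it by $B^l$ and returning to $G'$, we obtain a meromorphic function $M$, bounded near $\partial G'$, with $|f-M|\le s_j$ almost everywhere on $\partial G'$. We can write $M=r+M_0$, where $r\in\mathcal R_{ld+j,\,d+j}$ has its poles in $G'$ and $M_0$ is bounded and holomorphic in $G'$, with $M_0(\infty)=0$. On $\Sigma$, the Cauchy integral of $f-M$ over $\partial G'$ equals $f-r$. Therefore
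\begin{equation}\label{aak}
E_{ld+j,\,d+j}\le Cs_j .
\end{equation}

Now choose orthonormal systems $(a_i)$ and $(b_i)$ with $[a_i,b_j]=s_i\delta_{ij}$ for $0\le i,j<n$. Expanding the determinant of this matrix gives
\[
\prod_{j<n}s_j=\frac1{n!\,(2\pi i)^n}\int_{\Gamma^n}\det(a_i(z_j))\det(b_i(z_j))\prod_{j=1}^n(FB^l)(z_j)\,dz_j .
\]
By Bessel's inequality, both $|\det(a_i(z_j))|^2$ and $|\det(b_i(z_j))|^2$ are bounded by the Gram determinant of the reproducing kernels,
\[
\det\left(\frac1{1-z_i\bar z_j}\right)=\prod_j\frac1{1-|z_j|^2}\prod_{i\ne j}\left|\frac{z_i-z_j}{1-z_i\bar z_j}\right| .
\]
The claim follows from (\ref{fek}), (\ref{aak}) and the bound on $B$.
\end{proof}

\section{Error analysis}\label{sec3}

Fix a finite set $V\subset\Cb$, possibly empty, with $s$ elements. We consider rational functions $r_n$ of degree $k_n\to\infty$ such that
\begin{equation}\label{xn}
x_n:=\frac1{k_n}\ln\frac1{\|f-r_n\|_\Sigma}\to x\in(0,\infty].
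\end{equation}
The plan is to show that, outside a set of controlled capacity, $r_n$ follows exactly one branch of $f$. This set will then contain a cut.

Write $r_n=p_n/q_n$ in lowest terms, normalized so that the largest modulus of the coefficients of $p_n$ and $q_n$ is $1$. Let $g^\#=|g'|/(1+|g|^2)$ denote the spherical derivative. We introduce the measures
\[
d\tau_n=\frac{(r_n^\#)^2}{\pi k_n}\,d(\text{area}),\qquad \nu_n=\frac1{k_n}\sum_{z\in r_n^{-1}(V)}\delta_z ,
\]
where the sum ignores multiplicities. The first has mass $1$ and the second has mass at most $s$. Passing to a subsequence, we assume that they converge weakly on $\Cb$ to $\tau$ and $\nu$. By (\ref{NV}),
\begin{equation}\label{sigma}
\sigma:=\nu+(2-s)\tau\qquad\text{satisfies}\qquad\sigma(\Cb)=\lim_{n\to\infty}\frac{N_V(r_n)}{k_n}.
\end{equation}

Let $\mathfrak R$ be the connected Riemann surface of all holomorphic germs, at finite points, that are obtained from $f$ by continuation. A closed polar set does not disconnect any domain, so a germ over a point outside $A$ can be reached along a path avoiding $A$. By (H) and the monodromy theorem, the part of $\mathfrak R$ over a disk $Q\subset\mathbb C\setminus A$ consists of the graphs, without their poles, of at most countably many distinct nonconstant meromorphic functions $f_1,f_2,\dots$ on $Q$. We call them the \emph{branches} on $Q$. The functions
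\[
U_n=\frac1{2k_n}\ln(|p_n|^2+|q_n|^2),\qquad u^{(n)}=\frac1{k_n}\ln|q_nf-p_n|
\]
are subharmonic on $\mathbb C$ and on $\mathfrak R$, respectively, and $\Delta U_n=2\pi\tau_n$.

\begin{proposition}\label{lim}
Along a subsequence, $U_n$ and $u^{(n)}$ converge in $L^1_{\rm loc}$ to subharmonic functions $U$ and $u$. Let $u_j$ be the restriction of $u$ to the branch $f_j$ on a disk $Q$, and let $u_0$ be its restriction to the original function $f$ near $\Sigma$. Then:
\begin{enumerate}
\item each $u_j$ extends subharmonically to $Q$, $u_j\le U$, and $\max(u_i,u_j)=U$ whenever $f_i$ and $f_j$ are distinct branches;
\item $x<\infty$, and $u_0\le U-x$ q.e.\ on $\Sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
The normalization gives $U_n\le\ln^+|z|+o(1)$ and $\max_{|z|=1}U_n\ge0$. Hence (F3) provides $U$. By the Cauchy--Schwarz inequality, $u^{(n)}\le U_n+o(1)$ locally uniformly on $\mathfrak R$. Where two branches are finite and different, $p_n$ and $q_n$ are linear combinations of $q_nf_i-p_n$ and $q_nf_j-p_n$ with locally bounded coefficients. So, locally uniformly outside a discrete set,
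\[
\max\bigl(u_i^{(n)},u_j^{(n)}\bigr)=U_n+o(1).
\]
Since $f$ is multivalued, this excludes $u^{(n)}\to-\infty$, and (F3) provides $u$. Item (1) follows by passing to the limit and using (F4).

On $\Sigma$ we have $|q_nf-p_n|=|q_n||f-r_n|$, and so $u_0^{(n)}\le U_n-x_n$. By (F3), $u_0\le U-x$ q.e.\ on $\Sigma$. As $\Sigma$ is not polar and $u_0$ is finite q.e., $x$ is finite.
\end{proof}

For $k\ge m\ge1$, the infimum defining $E_{k,m}$ may be restricted to functions of degree exactly $k$. Indeed, an arbitrarily small perturbation raises the order of an existing pole, or creates one if $r$ is constant. Thus Proposition \ref{lim} shows that $\ln(1/E_{k,k})\le Ck$ for large $k$. On the other hand, Proposition \ref{prod} with $l=0$ gives $\limsup E_{n,n}^{1/n}\le e^{-\gamma'}$ for every $\gamma'<\gamma$. Hence $\gamma<\infty$.

The next step uses Ahlfors' theorem in the following form, see \cite{A} and \cite[Chapter 5]{Ha}. Let $D_1,\dots,D_p$ be disks on the sphere with disjoint closures, and let $g$ be meromorphic and nonconstant on the closure of a disk $Q$. An \emph{island} is a component of some $g^{-1}(D_i)$ that is relatively compact in $Q$. Then
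\begin{equation}\label{ahl}
\frac{p-2}\pi\int_Q(g^\#)^2\le\#\{\text{islands}\}+C\int_{\partial Q}g^\#\,|dz|,
\end{equation}
where $C$ depends only on $D_1,\dots,D_p$. For $p\le2$ this is trivial.

\begin{proposition}\label{meas}
The measure $\sigma$ is nonnegative on $\Cb$. If $f_1,\dots,f_J$ are distinct branches on a disk $Q\subset\mathbb C\setminus A$, then outside a discrete subset of $Q$
\begin{equation}\label{smt}
\Delta\sum_{j=1}^J(U-u_j)\le2\pi\sigma .
\end{equation}
\end{proposition}

\begin{proof}
Let $z_0\in Q$ be such that the values $f_j(z_0)$ are finite, pairwise different and not in $V$. This excludes a set without accumulation points in $Q$. Choose $J+s$ disks with disjoint closures: one of radius $2\delta$ centered at each $f_j(z_0)$, and one around each point of $V$. Let $Q_0$ be a neighborhood of $z_0$ on which $|f_j-f_j(z_0)|<\delta$ for all $j\le J$.

Consider the islands of $r_n$ in a disk $Q'$ whose closure lies in $Q_0$. Each island is mapped properly onto the corresponding disk. An island over the disk around $a\in V$ therefore contains a point of $r_n^{-1}(a)$. An island over the disk around $f_j(z_0)$ contains a zero of $r_n-f_j(z_0)$, and $|r_n-f_j(z_0)|=2\delta$ on its boundary. By Rouch\'e's theorem it contains a zero of $r_n-f_j$.

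The measure $\mu_{n,j}=\Delta u_j^{(n)}/2\pi$ is the counting measure of the zeros of $q_nf_j-p_n$, divided by $k_n$. Setting
\[
\beta_n:=(J+s-2)\tau_n-\nu_n-\sum_{j=1}^J\mu_{n,j},
\]
we obtain from (\ref{ahl})
\[
\beta_n(Q')\le\frac C{k_n}\int_{\partial Q'}r_n^\#\,|dz| .
\]
We integrate this over the disks with a fixed center $z$ and radii in $(0,\rho)$. By the Cauchy--Schwarz inequality,
\[
\int(\rho-|\zeta-z|)_+\,d\beta_n(\zeta)\le\frac C{k_n}\int_{|\zeta-z|<\rho}r_n^\#\le\frac{C\pi\rho}{\sqrt{k_n}} .
\]
On $Q_0$ the measures $\beta_n$ converge weakly to $\beta=\frac1{2\pi}\Delta\sum_j(U-u_j)-\sigma$. Hence the convolutions of $\beta$ with the kernels $(\rho-|\zeta|)_+$ are nonpositive. Normalizing the kernels and letting $\rho\to0$ gives $\beta\le0$, which is (\ref{smt}).

For $J=0$ the argument does not involve $f$. It then applies near every point of $\Cb$, with the coordinate $1/z$ at infinity, and gives $\sigma\ge0$.
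\end{proof}

The right-hand side of (\ref{smt}) does not depend on the number of branches. This allows us to sum over all of them. At the points outside $A$ where $U$ is finite, we define
\[
W:=\sum_j(U-u_j),\qquad\varphi:=\min(W,x).
\]
These functions are single-valued. By Proposition \ref{lim}, at each point at most one term of the sum is nonzero, and $\varphi=x$ q.e.\ on $\Sigma$. Near $\Sigma$ we also set $\varphi_0:=\min(U-u_0,x)$.

\begin{proposition}\label{energy}
The function $\varphi$ is quasi-continuous, belongs to $H^1(\Cb)$, and
\[
\Dir(\varphi)\le x\,\sigma(\Cb).
\]
The function $\varphi_0$ is quasi-continuous and locally in $H^1$ in a neighborhood of $\Sigma$.
\end{proposition}

\begin{proof}
In a coordinate disk of $\Cb$, let $P$ be a subharmonic function with $\Delta P=2\pi\sigma$, and let $Q$ be a smaller disk that avoids $A$. By (\ref{smt}), outside a discrete subset of $Q$ the function $P-\sum_{j\le J}(U-u_j)$ agrees almost everywhere with a subharmonic function $v_J\le P$. By (F4), $v_J$ extends to $Q$ and $v_J+JU=P+\sum_{j\le J}u_j$ everywhere.

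The subharmonic functions $\max(v_J,P-x)$ decrease with $J$. Their limit is subharmonic and equals $P-\varphi$ q.e. Since it is bounded above by $P$, the set $A$ is removable as well. Hence $\varphi$ is quasi-continuous and $\Delta\varphi\le2\pi\sigma$ on the whole sphere. Similarly, $U-\varphi_0=\max(u_0,U-x)$ is subharmonic, so $\varphi_0$ is quasi-continuous and $\Delta\varphi_0\le2\pi\tau$.

Suppose now that $0\le\psi\le x$ and $\Delta\psi\le2\pi\beta$ for a measure $\beta\ge0$. Then, for every smooth $\chi\ge0$ with compact support,
\[
\int\chi|\nabla\psi|^2\le2\pi x\int\chi\,d\beta+\frac{x^2}2\int|\Delta\chi| .
\]
For smooth $\psi$ this follows from $|\nabla\psi|^2=\frac12\Delta(x-\psi)^2+(x-\psi)\Delta\psi$. The general case follows by mollification, which on the sphere is done by averaging over rotations. We apply the inequality to $\varphi$ on $\Cb$ with $\chi=1$, and to $\varphi_0$ with a cutoff function $\chi$.
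\end{proof}

\begin{proposition}\label{cut}
We have $x\le\gamma\,\sigma(\Cb)$.
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$. By (F2), $1-\varphi/x$ belongs to $H_0^1(G)$. It equals $1$ on the set $Z=\{z\in G:W(z)=0\}$, so Proposition \ref{energy} gives
\[
\cp(Z)\le\sigma(\Cb)/x .
\]

Let $Z_\delta$ be the set of points of $G$, at distance less than $\delta$ from $\Sigma$, where $u_0=U$. Take a smooth $\chi$ that equals $1$ near $\Sigma$ and is supported where $u_0$ is defined. By (F2), $\xi_0=\chi(1-\varphi_0/x)$ belongs to $H_0^1(G)$. Hence there is $\eta\in C_c^\infty(G)$ with $\Dir(\xi_0-\eta)<\varepsilon$. For small $\delta$ we have $\xi_0-\eta=1$ q.e.\ on $Z_\delta$, and therefore $\cp(Z_\delta)<\varepsilon$.

Cover $G\setminus A$ by countably many disks. By (F1) and (F2) there is an open set $O\subset G$ containing $Z$, $Z_\delta$ and $A\cap G$, with
\[
\cp(O)\le\sigma(\Cb)/x+2\varepsilon,
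\]
such that $U$ and the countably many functions $u_j$ on these disks are finite and continuous when restricted to $G\setminus O$.

To each point $z$ of the compact set $T=\Cb\setminus O\subset\mathbb C$ we assign a meromorphic germ. If $z\in\Sigma$, it is the germ of $f$. If $z\notin\Sigma$, then $W(z)>0$, and we take the germ of the unique branch $f_j$ with $u_j(z)<U(z)$. By continuity, the same $f_j$ is selected at all points of $T$ close to $z$. Since $Z_\delta\subset O$, the original $f$ is selected at all points of $T$ close to $\Sigma$.

Thus every $z\in T$ is the center of a disk, of radius $2\rho_z$ say, carrying a meromorphic function $F_z$ that gives the selected germ at each point of $T$ in that disk. Suppose that the disks of radii $\rho_z\le\rho_{z'}$ around $z$ and $z'$ meet. Then $|z-z'|<2\rho_{z'}$, so $F_z=F_{z'}$ near $z$, and hence wherever both are defined. The functions $F_z$ therefore define a meromorphic extension of $f$ to the union of the disks of radii $\rho_z$. The complement of this union is a cut contained in $O$. By (\ref{gamma}), $1/\gamma\le\sigma(\Cb)/x+2\varepsilon$, and $\varepsilon$ was arbitrary.
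\end{proof}

We can now state the lower bound.

\begin{theorem}\label{abc}
Assume {\rm(H)}, and let $V\subset\Cb$ be finite. For every $\varepsilon>0$ there is $k_0$ such that every rational function $r$ of degree $k\ge k_0$ satisfies
\[
\|f-r\|_\Sigma\ge\exp\bigl(-\gamma N_V(r)-\varepsilon k\bigr).
\]
In particular, for every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $k\ge0$ and $m\ge1$,
\begin{equation}\label{low}
\ln(1/E_{k,m})\le\gamma(k+m)+\varepsilon k+C_\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
By the Riemann--Hurwitz formula, $N_V(r)\ge2$ for nonconstant $r$. If the first claim failed, we would find a sequence satisfying (\ref{xn}) with $x_n>\gamma N_V(r_n)/k_n+\varepsilon$. By (\ref{sigma}), this contradicts Proposition \ref{cut}.

For $V=\{\infty\}$, the number $N_V(r)$ is the degree of $r$ plus the number of its distinct poles. This gives (\ref{low}) for $k\ge k_0$. The remaining values of $k$ are covered by $C_\varepsilon$, since then $E_{k,m}\ge E_{k_0,k_0}>0$.
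\end{proof}

The lower bound also turns the product estimate of Section \ref{sec2} into an estimate of each single error.

\begin{theorem}\label{main}
Assume {\rm(H)}. For every $\varepsilon>0$ there is $m_0$ such that
\[
\bigl|\ln(1/E_{k,m})-\gamma(k+m)\bigr|\le\varepsilon k\qquad\text{for all }k\ge m\ge m_0 .
\]
\end{theorem}

\begin{proof}
In view of (\ref{low}), we only have to bound $E_{k,m}$ from above. Fix $0<\delta<1$ and $0<\gamma'<\gamma$, and take $d$ from Proposition \ref{prod}. For $k\ge m>d$ set
\[
l=\lfloor(k-m)/d\rfloor,\qquad n=m-d,\qquad n_1=\lfloor(1-\delta)n\rfloor,
\]
and let $X_j=\ln(1/E_{ld+j,\,d+j})$. For $j<n$ we have $X_j\le\ln(1/E_{k,m})$. By (\ref{low}) we also have $X_j\le\gamma(ld+2j)+o(k)$, uniformly in $j$ and $m$. We use the first bound for $j\ge n_1$ and the second for $j<n_1$. Proposition \ref{prod} then yields
\[
(n-n_1)\ln(1/E_{k,m})\ge\gamma'(ldn+n^2)-\gamma(ldn_1+n_1^2)-n\,o(k).
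\]
Since $n-n_1\ge\delta n$ and $ld+n\le k$, it follows that
\begin{align*}
\ln(1/E_{k,m})&\ge\gamma(ld+n+n_1)-\frac{\gamma-\gamma'}\delta\,k-o(k)\\
&\ge\gamma(k+m)-\Bigl(\gamma\delta+\frac{\gamma-\gamma'}\delta+o(1)\Bigr)k .
\end{align*}
It remains to choose first $\delta$ small and then $\gamma'$ close to $\gamma$.
\end{proof}

\section{The case of unbounded operators}\label{sec4}

In this section $c>0$, $0\le\theta<\pi$, and
\begin{equation}\label{sec}
\Sigma=\{c+\rho e^{it}:\ \rho\ge0,\ |t|\le\theta\},\qquad f(\lambda)=\frac1{1+h\lambda^\alpha}.
\end{equation}
We take the principal branch of the power, with $\alpha>0$ not an integer. The number $h\in\mathbb C\setminus\{0\}$ is such that $1+h\lambda^\alpha\ne0$ on $\Sigma$. All these parameters are fixed. The setting of \cite{AN} corresponds to $\theta=0$, $h>0$ and $\alpha<1$.

Let $\phi=\pi-\theta$. The change of variable $\lambda=c-e^w$, with $w=s+iy$, maps the strip $|y|<\phi$ onto $\mathbb C\setminus\Sigma$. For a sufficiently large $s_0>0$, the functions
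\[
f_\pm(w)=\bigl(1+he^{\alpha(w\mp i\pi)}(1-ce^{-w})^\alpha\bigr)^{-1}
\]
are holomorphic and bounded for $s\ge s_0$, and $f_\pm(w)=f(c-e^w)$ for $0<\pm y\le\phi$. Their difference is asymptotic to $2ih^{-1}\sin(\alpha\pi)e^{-\alpha w}$. So we may assume that
\begin{equation}\label{jump}
C^{-1}e^{-\alpha s}\le|f_+(w)-f_-(w)|\le Ce^{-\alpha s},\qquad s\ge s_0,\quad|y|\le\phi .
\end{equation}
Only two branches are involved here. For this reason Ahlfors' theorem can be replaced by one differentiation, which raises the number of poles from $k$ to $k+m$.

\begin{proposition}\label{seclow}
As $k\to\infty$, uniformly in $1\le m\le k$,
\[
\ln(1/E_{k,m})\le(1+o(1))\sqrt{2\pi\phi\alpha(k+m)} .
\]
\end{proposition}

\begin{proof}
Let $r\in\mathcal R_{k,m}$ satisfy $\|f-r\|_\Sigma\le e^{-X}$. We may assume that $X\ge\sqrt k$, and we set $L=X/\alpha$. Since $r$ is bounded on $\Sigma$, its poles correspond to points $w_j$ of the open strip, with multiplicities $k_j$. Let $b_j$ map the strip conformally onto the unit disk, with $b_j(w_j)=0$, and let
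\[
B=\prod_jb_j^{k_j},\qquad B_1=\prod_jb_j .
\]
We regard $r$ as a function of $w$. By the maximum principle, $|rB|\le\|r\|_\Sigma\le C$. For $s\ge s_0$ define
\[
g=\frac{r-f_-}{f_+-f_-},\qquad\Psi_-=gB,\qquad\Psi_+=(g-1)B .
\]
The functions $\Psi_\pm$ are holomorphic, and (\ref{jump}) gives $|\Psi_\pm|\le Ce^{\alpha s}$. For $s\le L$ we also have $|\Psi_\pm|\le Ce^{\alpha s-X}$ on the side $y=\pm\phi$, and hence $|\Psi_\pm|\le C$ on the opposite side. Consequently, in the rectangle $s_0\le s\le L$, $|y|\le\phi$,
\[
\ln|\Psi_\pm|\le C-(X-\alpha s)\frac{\phi\pm y}{2\phi}+X\omega ,
\]
where $\omega$ is the harmonic measure of the two vertical sides. Indeed, the right-hand side is harmonic and the inequality holds on the boundary. The function $\omega$ decays exponentially with the distance from the vertical sides, so $X\omega$ is bounded for $\sqrt L/2\le s\le L-\sqrt L/2$.

Fix $0<\delta<1$, allow the constants to depend on $\delta$, and set $e(s)=\exp(-(1-\delta)(X-\alpha s))$. In the above range of $s$ we have
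\begin{equation}\label{near}
|\Psi_\pm|\le Ce(s)\qquad\text{if }\pm y\ge(1-2\delta)\phi .
\end{equation}
Consider the holomorphic function
\[
H:=g'BB_1=\Psi_\pm'B_1-\Psi_\pm\sum_jk_jb_j'\prod_{i\ne j}b_i
\]
in the rectangle $\sqrt L\le s\le L-\sqrt L$, $|y|\le(1-\delta)\phi$. By Cauchy's estimates, $|H|\le Cke^X$ in this rectangle, and by (\ref{near}), $|H|\le Ck\,e(s)$ on both of its horizontal sides. Since $\ln e(s)$ is harmonic, the same harmonic measure argument gives
\[
|H|\le Ck\,e(s),\qquad 2\sqrt L\le s\le L-2\sqrt L,\quad|y|\le(1-\delta)\phi .
\]

For such an $s$, let $\beta(s)$ be the minimum of $|BB_1|$ on the vertical segment with endpoints $w_\pm=s\pm i(1-\delta)\phi$. If $\beta(s)>0$, then
\[
1\le|g(w_-)|+|1-g(w_+)|+\int_{w_-}^{w_+}|g'|\,|dw|\le\frac{Ck\,e(s)}{\beta(s)} .
\]
The hyperbolic metric of the strip has density at least $\pi/2\phi$. Therefore $|b_j(s+iy)|\ge\tanh(\pi|s-\operatorname{Re}w_j|/4\phi)$, and we obtain, for all but finitely many $s$ in this range,
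\[
\sum_j(k_j+1)\ln\coth\frac{\pi|s-\operatorname{Re}w_j|}{4\phi}\ge(1-\delta)(X-\alpha s)-\ln(Ck).
\]
We integrate over $s$ and use $\int_{\mathbb R}\ln\coth(\pi|s|/4\phi)\,ds=\pi\phi$. Since $\ln k=o(X)$, the result is
\[
\pi\phi(k+m)\ge(1-\delta-o(1))\frac{X^2}{2\alpha},
\]
and $\delta$ was arbitrary.
\end{proof}

For the upper bound we introduce the integrals
\[
I_{a,b}(\lambda)=\frac1{2\pi i}\int_a^bF(s,\lambda)\,ds,\qquad F(w,\lambda)=\bigl(f_+(w)-f_-(w)\bigr)\frac{e^w}{e^w+\lambda-c}.
\]
Cauchy's formula in the region $|\lambda-c|>e^{s_0}$, slit along the negative axis, shows that $f-I_{s_0,\infty}$ is holomorphic at infinity. It is thus holomorphic in a neighborhood of $\Sigma\cup\{\infty\}$. We approximate $I_{a,b}$ by a trapezoidal rule with derivatives, of the kind studied by Kress \cite{K}, written as a sum of residues.

\begin{proposition}\label{block}
Let $0<\phi_1<\phi$. There are $d_0>0$ and $C$ with the following property. Let $s_0\le a<b$ and $X\ge1$, and let $p\ge1$ and $n\ge(b-a)/d_0$ be integers. Then there is a rational function $r$, with at most $n$ poles of order at most $2p-1$ and at most two further poles of order at most $CX$, such that
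\[
\|I_{a,b}-r\|_\Sigma\le Ce^{-X}+C\exp\Bigl(-\alpha a-\frac{2\pi\phi_1pn}{b-a}\Bigr).
\]
\end{proposition}

\begin{proof}
Fix $\phi_2\in(\phi_1,\phi)$. By (\ref{jump}), $|F(w,\lambda)|\le Ce^{-\alpha s}$ for $\lambda\in\Sigma$, $s\ge s_0$ and $|y|\le\phi_2$. The polynomial
\[
P(t)=\sum_{j=p}^{2p-1}\binom{2p-1}jt^j(1-t)^{2p-1-j}
\]
satisfies $P(t)+P(1-t)=1$, maps $[0,1]$ into itself, and obeys $|P(t)|\le(8|t|)^p$ for $|t|\le1$. Let $d=(b-a)/n$ and
\[
g(w)=P\Bigl(\frac1{1+e^{2\pi i(w-a)/d}}\Bigr).
\]
In the rectangle $a\le s\le b$, $|y|\le\phi_2$, the function $g$ has $n$ poles of order at most $2p-1$. Let $\Gamma_+$ and $\Gamma_-$ be the upper and lower halves of its boundary, both oriented from $a$ to $b$. Then
\[
I_{a,b}=-\sum\operatorname{Res}(Fg)+\frac1{2\pi i}\int_{\Gamma_-}Fg\,dw+\frac1{2\pi i}\int_{\Gamma_+}F(1-g)\,dw .
\]
The sum of the residues is a rational function of $\lambda$ with at most $n$ poles of order at most $2p-1$.

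If $d_0$ is small, then $|g|$ on the lower side and $|1-g|$ on the upper side are at most $(16e^{-2\pi\phi_2/d})^p\le e^{-2\pi\phi_1p/d}$. The horizontal sides thus contribute the second term of the error bound.

On the vertical sides $0\le g\le1$. As a function of $\zeta=(\lambda-c)e^{-a}$, the contribution of the side $s=a$ is therefore holomorphic and uniformly bounded in a fixed neighborhood in $\Cb$ of the closed sector $|\arg\zeta|\le\theta$. By the Bernstein--Walsh theorem \cite{W}, it can be approximated within $e^{-X}$ by a polynomial in $1/(1+\zeta)$ of degree at most $CX$. The side $s=b$ is treated in the same way.
\end{proof}

\begin{theorem}\label{sector}
Let $\Sigma$ and $f$ be as in {\rm(\ref{sec})}. If $m\le k$ and $m/\sqrt k\to\infty$, then
\[
E_{k,m}=\exp\Bigl(-(1+o(1))\sqrt{2\pi(\pi-\theta)\alpha(k+m)}\Bigr).
\]
\end{theorem}

\begin{proof}
By Proposition \ref{seclow}, it suffices to construct the approximations. Fix $0<\varepsilon<1$, $0<\phi_1<\phi$ and an integer $M>4/\varepsilon$. Define $T$ and $X>0$ by
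\[
T=(1-\varepsilon)(k+m)=\frac{X^2}{2\pi\phi_1\alpha},
\]
and let $L=X/\alpha$. Observe that $X=O(\sqrt k)=o(m)$. The tail $I_{L,\infty}$ is $O(e^{-X})$ on $\Sigma$. By the Bernstein--Walsh theorem, $f-I_{s_0,\infty}$ is approximated within $e^{-X}$ using one pole of order $O(X)$.

Divide $[s_0,L]$ into $M$ equal intervals $[a_i,b_i]$ and set
\[
T_i=\frac{(X-\alpha a_i)(b_i-a_i)}{\pi\phi_1}.
\]
Then $T_i\le2T/M$ and $\sum_iT_i\le(1+1/M)T$. Proposition \ref{block} gives an error $O(e^{-X})$ on the $i$th interval if $2pn\ge T_i$ and $n\ge(b_i-a_i)/d_0$. For large $X$ these conditions can be met in two ways.
\begin{enumerate}
\item Take $p=1$ and $n=\lceil T_i/2\rceil$. The degree and the number of distinct poles are both at most $T_i/2+O(X)$.
\item Take $n=\lceil(b_i-a_i)/d_0\rceil$ and $p=\lceil T_i/2n\rceil$. The degree is at most $T_i+O(X)$, and there are $O(X)$ distinct poles.
\end{enumerate}

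We use the first choice on a maximal set of intervals whose $T_i$ add up to at most $2(1-\varepsilon)m$, and the second on the others. The total number of distinct poles is at most $(1-\varepsilon)m+O(X)$. If the first choice is used everywhere, the total degree obeys the same bound. Otherwise those $T_i$ add up to at least $2(1-\varepsilon)m-2T/M$, and the total degree is at most
\[
\Bigl(1+\frac2M\Bigr)T-(1-\varepsilon)m+O(X)\le\Bigl(1-\varepsilon+\frac4M\Bigr)k+O(X).
\]
For large $k$ the sum of all the approximations thus belongs to $\mathcal R_{k,m}$, and $E_{k,m}=O(e^{-X})$. Finally, let $\varepsilon\to0$ and $\phi_1\to\phi$.
\end{proof}

\begin{remark}
The same proofs apply to $f(\lambda)=\lambda^{-\alpha}$, whose two continuations also tend to zero and satisfy (\ref{jump}).
\end{remark}

\section{Examples}\label{sec5}

We return to compact sets and assume (H) throughout this section.

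\begin{example}
We compute $\gamma$ for the resolvent. Let $0\notin\Sigma$, let $\alpha>0$ be noninteger, and let $h\ne0$ be a complex number such that $f(\lambda)=(1+h\lambda^\alpha)^{-1}$ is holomorphic on $\Sigma$. Let $\Phi$ map $G$ conformally onto the unit disk, with $\Phi(\infty)=0$.

Given a cut $K$, let $D$ be the component of $\Cb\setminus K$ that contains $\Sigma$. Since $\lambda^\alpha$ is single-valued in $D$, no Jordan curve in $D$ separates $0$ from $\infty$. These two points therefore lie in one component $K'$ of $\Cb\setminus D$. As $\partial K'\subset K$, we have $\cp(K)\ge\cp(K')$. By Gr\"otzsch's theorem \cite[Chapter II]{LV}, among the continua in $G$ that join $0$ and $\infty$ the hyperbolic geodesic has the smallest capacity. This geodesic is itself a cut. Hence
\[
\gamma=\mu(|\Phi(0)|),\qquad\mu(\rho):=\frac\pi2\,\frac{\mathbf K(\sqrt{1-\rho^2})}{\mathbf K(\rho)},
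\]
where $\mathbf K$ is the complete elliptic integral of the first kind. This value depends neither on $\alpha$ nor on $h$, and it is the same for $\lambda^{-\alpha}$. For $\Sigma=[c,\lambda_N]\subset(0,\infty)$ and $\kappa=\lambda_N/c$ it becomes
\[
\gamma=\frac{\pi^2}{2\mu(\kappa^{-1/2})}\sim\frac{\pi^2}{\ln(16\kappa)},\qquad\kappa\to\infty .
\]
\end{example}

\begin{example}
Let $r_k$ be a best approximation of degree at most $k$. Theorem \ref{main} with $m=k$, combined with (\ref{low}), shows that $r_k$ has $k-o(k)$ distinct poles. Consequently it has $k-o(k)$ simple poles.

Suppose now that a factorization costs as much as $\omega\ge1$ solves, with $\omega$ fixed. By (\ref{low}), and by Theorem \ref{main} with $m=\lfloor\sqrt k\rfloor$,
\[
\min\{k+\omega m:\ E_{k,m}\le\varepsilon\}\sim\gamma^{-1}\ln(1/\varepsilon),\qquad\varepsilon\to0 .
\]
Reaching the same accuracy with $r_k$ costs asymptotically $(1+\omega)/2$ times as much.
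\end{example}

\begin{example}
In \cite{AN} the resolvent is approximated by $R/(R+h)$, where $R$ is a rational approximation to $\lambda^{-\alpha}$, and the accuracy is improved by letting $R$ depend on $h$. When few factorizations are allowed, such a dependence becomes necessary. Indeed, the poles of $R/(R+h)$ are the solutions of $R=-h$. Suppose that one $R$ of degree $k$ yields $m_1$ and $m_2$ distinct poles for two fixed nonzero values $h_1\ne h_2$. Theorem \ref{abc} with $V=\{-h_1,-h_2\}$ gives
\[
\|\lambda^{-\alpha}-R\|_\Sigma\ge\exp\bigl(-\gamma(m_1+m_2)-o(k)\bigr).
\]
If $m_1+m_2=o(k)$, the convergence cannot be geometric in $k$. By Theorem \ref{main}, approximations chosen separately for $h_1$ and $h_2$ retain the rate $e^{-\gamma k}$ whenever $m_1,m_2\to\infty$.
\end{example}

\begin{example}
A rational Krylov method that performs $k$ solves with $m$ distinct shifts returns a vector $r(\mathcal L)v$ with $r\in\mathcal R_{k,m}$. Since $r$ may depend on $\mathcal L$ and $v$, one might hope to improve on (\ref{low}). In general this is impossible. Let $\Sigma$ be a real interval, let $\mathcal L$ be the multiplication by $\lambda$ on $L^2(\Sigma)$, and let $v=1$. The error is then $\|f-r\|_{L^2(\Sigma)}$, and Theorem \ref{abc} remains true for this norm.

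To see this, note that the uniform norm was used only to obtain $u_0\le U-x$ in Proposition \ref{lim}. Suppose that (\ref{xn}) holds for the $L^2$ norm, with $k_n$ strictly increasing. For every $x'<x$, the series $\sum_ne^{2k_nx'}|f-r_n|^2$ converges almost everywhere on $\Sigma$. By (F3), $u_0\le U-x'$ on a subset of $\Sigma$ of full length. Such a subset is not thin at any point of $\Sigma$, and subharmonic functions are finely continuous \cite{La}. Hence the inequality holds on all of $\Sigma$, and we let $x'\to x$.
\end{example}

\section{Concluding remarks}

Under assumption (H) and for $m\to\infty$, the exponent of the best rational approximation depends on the numbers of solves and of factorizations only through their sum. The same holds for the resolvent of fractional powers on a sector, if $m/\sqrt k\to\infty$. The lower bounds require no condition on $m$, and they allow arbitrary complex poles.

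Two questions are left open.
\begin{enumerate}
\item Our estimates identify the leading term of $\ln E_{k,m}$, for fixed $f$ and $\Sigma$. An a priori choice of $k$ and $m$ at moderate accuracy would require explicit remainders, which the compactness argument of Section \ref{sec3} does not provide.
\item The poles used in Section \ref{sec4} are explicit, whereas the free poles in Section \ref{sec2} come from a Hankel approximation problem. An efficient algorithm that attains (\ref{law}) for a general $f$ remains to be developed.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AN} L. Aceto and P. Novati, \emph{Pad\'e-type approximations to the resolvent of fractional powers of operators}, arXiv:1905.06745 (2019).

\bibitem{AH} D. R. Adams and L. I. Hedberg, \emph{Function Spaces and Potential Theory}, Springer, 1996.

\bibitem{AAK} V. M. Adamyan, D. Z. Arov and M. G. Krein, \emph{Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem}, Math. USSR-Sb. \textbf{15} (1971), 31--73.

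\bibitem{A} L. V. Ahlfors, \emph{Zur Theorie der \"Uberlagerungsfl\"achen}, Acta Math. \textbf{65} (1935), 157--194.

\bibitem{BSY} L. Baratchart, H. Stahl and M. Yattselev, \emph{$n$-th root optimal rational approximants to functions with polar singular set}, preprint (2024).

\bibitem{BR} B. Beckermann and L. Reichel, \emph{Error estimates and evaluation of matrix functions via the Faber transform}, SIAM J. Numer. Anal. \textbf{47} (2009), 3849--3883.

\bibitem{CL} F. Cala Rodr\'iguez and G. L\'opez Lagomasino, \emph{Multipoint Pad\'e-type approximants. Exact rate of convergence}, Constr. Approx. \textbf{14} (1998), 259--272.

\bibitem{CP} M. Crouzeix and C. Palencia, \emph{The numerical range is a $(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl. \textbf{38} (2017), 649--655.

\bibitem{ES} A. E. Eremenko and M. L. Sodin, \emph{The value distribution of meromorphic functions and meromorphic curves from the point of view of potential theory}, St. Petersburg Math. J. \textbf{3} (1992), 109--136.

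\bibitem{F2} \emph{The factor of 2 in rational approximation}, arXiv:2612.10706 (2026).

\bibitem{G} A. A. Gonchar, \emph{On the speed of rational approximation of some analytic functions}, Math. USSR-Sb. \textbf{34} (1978), 131--145.

\bibitem{GR} A. A. Gonchar and E. A. Rakhmanov, \emph{Equilibrium distributions and degree of rational approximation of analytic functions}, Math. USSR-Sb. \textbf{62} (1989), 305--348.

\bibitem{Ha} W. K. Hayman, \emph{Meromorphic Functions}, Clarendon Press, 1964.

\bibitem{HHT} A. Herremans, D. Huybrechs and L. N. Trefethen, \emph{Resolution of singularities by rational functions}, SIAM J. Numer. Anal. \textbf{61} (2023), 2580--2600.

\bibitem{Ho} L. H\"ormander, \emph{Notions of Convexity}, Birkh\"auser, 1994.

\bibitem{K} R. Kress, \emph{On the general Hermite cardinal interpolation}, Math. Comp. \textbf{26} (1972), 925--933.

\bibitem{La} N. S. Landkof, \emph{Foundations of Modern Potential Theory}, Springer, 1972.

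\bibitem{LV} O. Lehto and K. I. Virtanen, \emph{Quasiconformal Mappings in the Plane}, Springer, 1973.

\bibitem{Lu} K. N. Lungu, \emph{On best approximations by rational functions with a fixed number of poles}, Math. USSR-Sb. \textbf{15} (1971).

\bibitem{Pa} O. G. Parfenov, \emph{Estimates of the singular numbers of the Carleson imbedding operator}, Math. USSR-Sb. \textbf{59} (1988), 497--514.

\bibitem{PR} P. G. Potseiko and Y. A. Rovba, \emph{On rational Abel--Poisson means on a segment and approximations of Markov functions}, J. Belarusian State Univ. Math. Inform. \textbf{3} (2021), 6--24.

\bibitem{Pr} V. A. Prokhorov, \emph{Rational approximation of analytic functions}, Russian Acad. Sci. Sb. Math. \textbf{78} (1994), 139--164.

\bibitem{Sa} A. Sauer, \emph{Deficient rational functions and Ahlfors's theory of covering surfaces}, Ark. Mat. \textbf{39} (2001), 151--155.

\bibitem{S1} H. Stahl, \emph{Orthogonal polynomials with complex-valued weight function, I, II}, Constr. Approx. \textbf{2} (1986), 225--251.

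\bibitem{S2} H. Stahl, \emph{Best uniform rational approximation of $x^\alpha$ on $[0,1]$}, Acta Math. \textbf{190} (2003), 241--306.

\bibitem{T} M. Tsuji, \emph{Potential Theory in Modern Function Theory}, Maruzen, 1959.

\bibitem{W} J. L. Walsh, \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}, 5th ed., Amer. Math. Soc., 1969.

\bibitem{XZ} F. Xue and T. Zhang, \emph{Uniform Chebyshev asymptotics for repeated-pole rational approximation of the exponential}, arXiv:2609.21028 (2026).

\bibitem{Y} K. Yamanoi, \emph{The second main theorem for small functions and related problems}, Acta Math. \textbf{192} (2004), 225--294.

\end{thebibliography}

\end{document}
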